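# How Many Purifiers Are Enough? The Certified Radius of Random Patch-wise Purification

Claude

*Autonomous unpublished manuscript*

## Abstract

Random patch-wise purification cuts a $d$-dimensional image into $P$ patches and sends each through one of $K$ deterministic purifiers, drawn independently. We determine how much $\ell_2$ robustness this architecture can guarantee for all downstream classifiers at once, when the purifiers have root-mean-square distortion at most $\sigma$ on each patch. The governing radius is

$$R=\sigma\cdot\min\Big\{1,\ \frac{K^{1/2}P^{1/6}}{\sqrt d},\ \frac{K^{3/2}}{\sqrt{dP}}\Big\}.$$

For every data distribution, we construct a pool of quantizers that certifies most inputs at radius $\Omega(R/\log^{3/2}(2P))$, even against an attacker who knows the pool. Conversely, if the input carries Gaussian noise whose size is a sufficiently large constant multiple of $\sigma$, then for every pool and most inputs, some perturbation of norm $O(R)$ makes the output distributions nearly disjoint. Up to the logarithmic factor, the best radius therefore grows as $K^{1/2}$ under whole-image selection and as $K^{3/4}$ with the best number of patches, until it reaches the order of Gaussian smoothing. We also show that certifying *every* input takes $\Theta(d)$ purifiers, whatever the number of patches.

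## 1 Introduction

A classifier offered as a cloud service can be attacked through its answers alone (Ilyas et al., 2018; Andriushchenko et al., 2020). Input purification is an appealing response, since it can be placed in front of any model without retraining. PuriDefense (Guo et al., 2024) keeps a pool of $K$ deterministic purifiers and draws one independently for each of $P$ image patches. This gives $K^P$ combinations at the cost of one pass over the image.

Guo et al. argue that robustness improves as the pool grows. Their main theorem bounds from above the convergence time of one gradient-estimation attack, and $K$ enters only through an informal link with a diversity parameter. They also leave a more basic problem open. Slowing an attack does not remove the nearby inputs that a purifier maps to misclassified images, and they know of no theory that rules such inputs out. They propose the pool as a first step.

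This raises three questions. Can a finite pool remove these adversarial inputs? How large must it be? Does selecting by patch help?

We answer them for guarantees that hold for every classifier. Such a guarantee says exactly that the law of the purified image moves little in total variation when the input is perturbed.

Our contributions are as follows.

- **A certified pool.** For all $K$, $P$ and $d$, we construct a random pool of distortion $\sigma$ that certifies any given input, with probability close to one, at radius $\Omega(R/\log^{3/2}(2P))$. Its average clean accuracy is close to that under Gaussian noise (Theorem 1).
- **A nearly matching limit.** On inputs carrying Gaussian noise of a large constant times $\sigma$, no pool of distortion $\sigma$ typically certifies more than $O(R)$. The purifiers may be arbitrary measurable maps (Theorem 2).
- **The value of patches.** In this setting, and up to logarithms, a radius of order $\sigma$ takes $d/P^{1/3}$ purifiers. For $K\le d^{2/3}$, the best number of patches is of order $K^{3/2}$.
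- **The price of covering every input.** A certificate valid at all inputs takes $\Theta(d)$ purifiers for every $P$ (Theorem 3).

## 2 Related Work

**Randomized Defenses against Query-based Attacks.** Qin et al. (2021) analyze particular attacks under additive input noise, and Guo et al. (2024) adapt this style of analysis to pools. Such results do not constrain other attackers. Fu et al. (2026) show that adaptive attacks can bypass prominent post-processing defenses.

**Certified Robustness.** Gaussian noise of standard deviation $\sigma$ certifies an $\ell_2$ radius of order $\sigma$ (Cohen et al., 2019), also when a denoiser follows it (Salman et al., 2020). Voráček and Hein (2023) give a sound discretized version. Levine and Feizi (2021) use finitely many quantizers to certify $\ell_1$ robustness. Yang et al. (2020) prove limits on general smoothing schemes through total variation, with no restriction on the number of outputs.

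The closest result is that of Głuch and Urbanke (2020). They use one padded random partition, whose cells of diameter $\sigma\sqrt d$ protect most inputs at radius of order $\sigma/\sqrt d$. Their result and Gaussian smoothing are the endpoints $K=P=1$ and $K=\infty$ of our formula. To our knowledge, neither the trade-off between them nor its dependence on $P$ was known.

**Rounding with Little Randomness.** Rounding schemes and topological bounds on their number of outputs appear in replicable learning (Vander Woude et al., 2022; Dixon et al., 2023) and in the randomness complexity of privacy (Canonne et al., 2025). Counting outputs says little here, since a patch-wise pool can have $K^P$ of them. The shifted grids in the easy half of Theorem 3 are a standard device of this literature.

**Techniques.** Our codebook is the Poisson construction used by Maddison et al. (2014) and Li and El Gamal (2018). We weight it with the sparsemax map of Martins and Astudillo (2016). Our converse follows Marton's (1996) method of turning information bounds into couplings. It also uses the rotation argument of Kindler and O'Donnell (2012).

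## 3 Preliminaries

### 3.1 Adversarial Purification

Let $d=bP$, and write an image as $x=(x_1,\dots,x_P)$ with $x_p\in\mathbb R^b$. Norms are Euclidean unless marked otherwise, and logarithms are natural.

A *pool* consists of Borel maps $m_{k,p}:\mathbb R^b\to\mathbb R^b$ for $k\le K$ and $p\le P$. The $k$-th purifier may thus depend on the patch position. On each query, the defense draws $k_1,\dots,k_P$ independently and uniformly, and forwards $Z=(m_{k_p,p}(x_p))_{p\le P}$. The law of $Z$ is

$$Q_x=\bigotimes_{p=1}^P q_{p,x_p},\qquad q_{p,u}=\frac1K\sum_{k=1}^K\delta_{m_{k,p}(u)}.$$

We drop $p$ when discussing one patch. The pool has *distortion* $\sigma$ if

$$\|m_{k,p}(u)-u\|\le\sigma\sqrt b\qquad\text{for all }k,p,u.$$

### 3.2 Threat Model

The attacker may know the pool and the classifier, and has unlimited queries and computation. It submits $x'$ with $\|x'-x\|\le\varepsilon$, after which the defense draws fresh indices. Define

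$$\Delta_\varepsilon(x)=\sup_{\|x'-x\|\le\varepsilon}\mathrm{TV}(Q_x,Q_{x'}).$$

This is the largest drop in the probability of a correct prediction at $x$, over all classifiers and all attacks. We say that $x$ is *certified at radius $\varepsilon$* if $\Delta_\varepsilon(x)\le\eta$.

The tolerance $\eta\in(0,1/4]$ is fixed throughout. Constants with subscript $\eta$ depend on nothing else, and asymptotic notation hides the dependence on $\eta$.

## 4 Certified Patch-wise Purification

### 4.1 Our Motivation

Set $\kappa=K/P^{2/3}$. The radius in the abstract and the gap between our bounds are

$$R=\frac{\sigma}{\sqrt b}\min\{b^{1/2},\kappa^{1/2},\kappa^{3/2}\},\qquad \Lambda=\Big(1+\frac{\log P}{\min\{b,1+\kappa\}}\Big)^{3/2}.$$

The following heuristic explains the exponents. The proofs do not rely on it.

Suppose each patch has about $s$ distinct outputs. An output appears or disappears when the input crosses a wall, typically at distance $\tau=\sigma/\sqrt b$. The attacker has two options.

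1. It can cross all $s$ walls of one patch, at cost $\tau\sqrt s$.
2. It can cross the $K$ nearest of all $Ps$ walls. This suffices because every output has probability at least $1/K$. These walls lie within $\tau K/(Ps)$, so the cost is $\tau K^{3/2}/(Ps)$.

The costs balance at $s=\kappa$. The constraint $s\ge1$ and saturation at $s=b$ give the other two terms of $R$.

### 4.2 Image Purification via a Random Codebook

For a sufficiently large absolute constant $C_0\ge4$, put

$$\ell=\log\frac{8P}{\eta},\qquad n=\lceil C_0(b+\ell)\rceil,\qquad \sigma_1=\frac{\sigma\sqrt b}{4\sqrt n},\qquad M=\frac{\eta^3}{400}\min\{b,\kappa,\kappa^{3/2}\}.$$

**Codebook.** Independently for each patch position, draw a Poisson process of points $(z_i,h_i)\in\mathbb R^b\times\mathbb R$ with intensity $(2\pi\sigma_1^2)^{-b/2}e^{-h}\,dz\,dh$. It is drawn once and may be published. The *score* of codeword $z_i$ at input $u$ is

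$$s_i(u)=h_i-\frac{\|z_i-u\|^2}{2\sigma_1^2}.$$

**Sparse Weights.** Let $w_i(u)=(s_i(u)-\theta(u))_+$, with $\theta(u)$ chosen so that $\sum_iw_i(u)=M$. Codewords of positive weight are *active*. Put $a(u)=w(u)/\|w(u)\|$.

**Purifiers.** Call a probability vector $q$ on the codewords *admissible at $u$* if its entries are multiples of $1/K$ and its support lies within $\sigma\sqrt b$ of $u$. Let $q_u$ be an admissible vector minimizing $\|\sqrt q-a(u)\|$. Define $m_1(u),\dots,m_K(u)$ by listing each $z_i$ exactly $Kq_u(i)$ times.

Appendix A.2 checks that this defines a pool. Its distortion is $\sigma$ by construction.

### 4.3 Theoretical Analysis for the Defense

**Theorem 1.** *There is $c_\eta>0$ such that, for all $K,b,P,\sigma$ and every $x\in\mathbb R^d$, the random pool above has the following properties.*

1. *With probability at least $1-\eta$ over the pool, $\Delta_\varepsilon(x)\le\eta$ for $\varepsilon=c_\eta R/\Lambda$.*
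2. *The average of $Q_x$ over the pool is within $2\eta$ of $\mathcal N(x,\sigma_1^2I)$ in total variation.*

*Part 1 also holds if all patch positions share one codebook, and hence the same $K$ maps.*

The proof is in Appendix A.2. By Fubini's theorem, every data distribution has a fixed pool that certifies a $1-\eta$ fraction of its inputs.

The two parts also give an accuracy guarantee. Suppose a classifier has accuracy $A$ under noise $\mathcal N(0,\sigma_1^2I)$. Then some fixed pool gives it accuracy at least $A-4\eta$ against all attacks of radius $\varepsilon$. The classifier may include a learned denoiser.

### 4.4 Theoretical Analysis for Arbitrary Pools

**Theorem 2.** *There are $\lambda_\eta,C_\eta>0$ such that the following holds for all $K,b,P,\sigma$. Fix any image $x^0$, and let $X\sim\mathcal N(x^0,\lambda_\eta^2\sigma^2I)$. Consider any pool such that either*

*(a) it has distortion $\sigma$, or*

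*(b) $K\le e^b$, and its output $Z$ on input $X$ satisfies $\mathbb E\|Z_p-X_p\|^2\le\sigma^2b$ for every $p$.*

*Then, with probability at least $1-\eta$ over $X$, some $x'$ satisfies*

$$\|x'-X\|\le C_\eta R\qquad\text{and}\qquad\mathrm{TV}(Q_X,Q_{x'})\ge1-\eta.$$

The proof is in Appendix A.3. For such a pair, some binary classifier placed behind the pool is right at $X$ and wrong at $x'$, each with probability at least $1-\eta$. Condition (b) asks only for a small reconstruction loss on unattacked inputs. The purifiers may behave arbitrarily elsewhere.

Since $x^0$ is arbitrary, the two theorems combine as follows.

**Corollary.** *Take any data distribution convolved with $\mathcal N(0,\lambda_\eta^2\sigma^2I)$. Let $\varepsilon^*$ be the supremum of the radii at which some pool of distortion $\sigma$ certifies a $1-\eta$ fraction of the inputs. Then*

$$c_\eta R/\Lambda\le\varepsilon^*\le C_\eta R.$$

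*In particular, $\varepsilon^*=\Theta(R)$ whenever $\log P=O(\min\{b,1+\kappa\})$, which includes every bounded $P$.*

### 4.5 Theoretical Analysis for Worst-case Inputs

Theorem 1 lets a fixed pool fail on a small fraction of inputs. For pools much smaller than $d$, some failures are unavoidable.

**Theorem 3.** *Suppose a pool of finite distortion satisfies $\Delta_\varepsilon(x)\le\eta$ for all $x\in\mathbb R^d$ and some $\varepsilon>0$. Then $K\ge d/(18\eta)$, whatever the value of $P$. Conversely, if $K\ge d/\eta$, then some pool of distortion $\sigma$ certifies every input at every radius $\varepsilon<\sigma/K$.*

The proof is in Appendix A.4.

## 5 Comparison of Designs

Table 1 specializes the corollary.

**Table 1.** Optimal certified radius, up to the factor $\Lambda$ and constants. The third row assumes $K\le d^{2/3}$ and that $d$ has a divisor of order $K^{3/2}$.

| Design | $P$ | Radius | Pool size for radius of order $\sigma$ |
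|---|---|---|---|
| One purifier | $1$ | $\sigma/\sqrt d$ | not applicable |
| Whole-image selection | $1$ | $\sigma\min\{1,\sqrt{K/d}\}$ | $d$ |
| Best number of patches | $K^{3/2}$ | $\sigma K^{3/4}/\sqrt d$ | $d^{2/3}$ |
| Coordinate-wise selection | $d$ | $\sigma\min\{1,K^{3/2}/d\}$ | $d^{2/3}$ |
| General | $P$ | $R$ | $d/P^{1/3}$ |

> **Research implications.** In the setting of the corollary, larger pools increase the optimal radius, and patch-wise selection can beat every whole-image pool of the same size by a polynomial factor. The $K^P$ combinations are nevertheless worth at most about $KP^{1/3}$ whole-image purifiers. Beyond $P=K^{3/2}$, further subdivision reduces $R$.

## 6 Conclusion

We have determined, up to a factor $O(\log^{3/2}(2P))$, the classifier-independent $\ell_2$ radius that random patch-wise purification can certify on typical noisy inputs. A pool of sublinear size can certify most inputs, while certifying all inputs takes a pool of linear size.

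The results have three limitations. Our purifiers are quantizers, and we do not claim that their codebook search is efficient for large patches. Theorem 2 shows that a perturbation exists and limits guarantees valid for all classifiers, so a particular classifier may be more robust. Finally, we do not know whether the factor $\Lambda$ can be removed.

## Impact Statement

This work is theoretical. Its certificate applies to the pools constructed here and does not extend to existing trained purifiers used on their own.

## A Supplementary Materials for Theoretical Analysis

### A.1 Standard Facts

**(F1) Hellinger distance.** For discrete product laws,

$$\mathrm{TV}\Big(\bigotimes_p q_p,\bigotimes_p q'_p\Big)^2\le\sum_p\big\|\sqrt{q_p}-\sqrt{q'_p}\big\|^2.$$

**(F2) Hypercontractivity** (Nelson, 1973). If $U,V$ are standard Gaussian vectors with correlation $r\in[0,1]$, then $\mathbb E\,\phi(U)\psi(V)\le\|\phi\|_{L^{1+r}}\|\psi\|_{L^{1+r}}$.

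**(F3) Transportation** (Talagrand, 1996). Any law $\pi$ can be coupled with $\mathcal N(y,t^2I)$ at mean squared distance at most $2t^2\,\mathrm{KL}(\pi\,\|\,\mathcal N(y,t^2I))$. Optimal couplings can be chosen measurably in a parameter (Villani, 2009, Corollary 5.22).

**(F4) Width of a cube** (a form of Lebesgue's covering theorem; see Gromov, 1999). Every continuous map from $[0,D]^b$ to a finite polyhedron of dimension less than $b$ has a fibre of diameter at least $D$.

Auxiliary notation below is local to each proof.

### A.2 Proof of Theorem 1

Fix a patch input $u_0$. Write $s_i=s_i(u_0)$ and $g_i=(z_i-u_0)/\sigma_1$, ordered so that $s_1>s_2>\cdots$. In the variables $(s,g)$, the intensity is $e^{-s}ds\otimes\mathcal N(0,I)$. Hence the $\Gamma_i=e^{-s_i}$ are the arrival times of a unit-rate Poisson process. The $g_i$ are independent standard Gaussian vectors, independent of the scores. Moreover,

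$$s_i(u_0+\sigma_1v)=s_i+\langle g_i,v\rangle-\|v\|^2/2.\tag{1}$$

**The pool is well defined.** For each $r>0$, the expected number of indices with $s_i+r\|g_i\|\ge-r$ is $e^r\,\mathbb Ee^{r\|g_1\|}<\infty$. So almost surely, at every input, only finitely many scores exceed any given level. Thus $w(u)$ exists and has finite support.

The codewords are almost surely distinct and dense, so admissible vectors exist. The objective $\|\sqrt q-a(u)\|^2=2-2\langle\sqrt q,a(u)\rangle$ takes finitely many values, so its minimum is attained. We break ties and list codewords using fixed enumerations, which makes the purifiers Borel.

**Lemma 1.** *Let $N$ be the number of active codewords at $u_0$. Then $N-1$ is Poisson with mean $M$. Given $N$, the positive weights are distributed, up to order, as $M\xi/\|\xi\|_1$, where $\xi_1,\dots,\xi_N$ are independent standard exponentials.*

*Proof.* The variables $(\Gamma_i/\Gamma_{i+1})^i$ are independent and uniform on $[0,1]$. So the $E_i=i(s_i-s_{i+1})$ are independent standard exponentials. Index $j$ is active exactly when

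$$\sum_{i\le j}(s_i-s_j)=E_1+\dots+E_{j-1}<M.$$

This gives the law of $N$.

Put $E'_j=E_j$ for $j<N$, and $E'_N=M-\sum_{j<N}E_j$. Given $N$, the vector $E'$ is uniform on the simplex of total mass $M$. We have $w_i=\sum_{j=i}^NE'_j/j$. This is a linear bijection from that simplex onto its part with decreasing coordinates. So $w$ is the decreasing rearrangement of a uniform point of the simplex, as claimed. ∎

**Lemma 2.** *There is a probability vector $q^\circ$ on the active codewords at $u_0$, with entries in $\frac1K\mathbb Z$, such that $\zeta=\|\sqrt{q^\circ}-a(u_0)\|$ satisfies*

$$\mathbb E\zeta^2\le8M\sqrt{1+M}\,/K^{3/2}.$$

*Proof.* The numbers $Ka_i^2$ sum to $K$, so we can round each to its floor or ceiling while keeping the sum. This gives $q^\circ$ with $|q^\circ_i-a_i^2|\le1/K$. For active $i$, it follows that

$$(\sqrt{q_i^\circ}-a_i)^2\le\frac1K\min\Big\{1,\frac1{Ka_i^2}\Big\}.$$

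If $N=1$, then $\zeta=0$. Given $N\ge2$, Lemma 1 lets us replace $a$ by $\xi/\|\xi\|$ when summing this bound. Put $T^2=\sum_{j\ge2}\xi_j^2$, so that $\mathbb ET\le\sqrt{2(N-1)}$. The density of $\xi_1$ is at most $1$, hence

$$\mathbb E\min\Big\{1,\frac{\|\xi\|^2}{K\xi_1^2}\Big\}\le\frac1K+\mathbb E\int_0^\infty\min\Big\{1,\frac{T^2}{Ky^2}\Big\}dy=\frac1K+\frac{2\,\mathbb ET}{\sqrt K}\le4\sqrt{\frac{N-1}K}.$$

Therefore $\mathbb E[\zeta^2\mid N]\le8(N-1)^{3/2}/K^{3/2}$ in all cases. By Cauchy–Schwarz, $\mathbb E(N-1)^{3/2}\le\sqrt{M(M+M^2)}$. ∎

The next lemma controls all perturbations at once, including those aimed at inactive codewords.

**Lemma 3.** *With probability at least $1-4e^{-\ell}$, all of the following hold.*

*(a) $\|w(u_0)\|\ge M/\sqrt{1+2M+\ell}$.*

*(b) Every codeword active at $u_0$ lies within $\frac34\sigma\sqrt b$ of $u_0$.*

*(c) $\|w(u_0+\sigma_1v)-w(u_0)\|\le60\sqrt n\,\|v\|$ for all $\|v\|\le1/2$.*

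*Proof.* For $C_0$ large enough, standard Poisson, Gaussian and Gamma tail bounds show that each of the following three events fails with probability at most $e^{-\ell}$:

$$N\le1+2M+\ell;\qquad \max_{i\le n}\|g_i\|\le3\sqrt n;\qquad \tfrac i2\le\Gamma_i\le2i\ \text{ for all }i\ge n.$$

The first gives (a), since $\|w\|\ge M/\sqrt N$. As $M\le b$, it also gives $N<n$. The second then gives (b).

For (c), define the gaps $\beta_i=(\theta(u_0)-s_i)_+$ and the function

$$F(v)=\Big(\sum_i\big(|\langle g_i,v\rangle|-\beta_i\big)_+^2\Big)^{1/2}.$$

Changing each $s_i$ by at most $\beta_i$ leaves the weights unchanged, and so does a common shift. The weights are also a $1$-Lipschitz function of the scores. Indeed, on any finite set of indices containing the active ones, they are the Euclidean projection of the scores onto the simplex of mass $M$. Splitting $\langle g_i,v\rangle$ in (1) into its truncation to $[-\beta_i,\beta_i]$ and a remainder gives

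$$\|w(u_0+\sigma_1v)-w(u_0)\|\le F(v).$$

Condition on scores satisfying the first and third events. Since $\theta(u_0)\ge s_n$, we have $\beta_i\ge\log(\Gamma_i/\Gamma_n)$ for $i\ge n$. Using $e^{-\beta^2/2}\le e^{2-2\beta}$, we get

$$H:=\sum_ie^{-\beta_i^2/2}\le n+16e^2\sum_{i>n}\frac{n^2}{i^2}\le120n.$$

For a standard normal variable $g$ and $\beta\ge0$, shifting the Gaussian density gives

$$\mathbb E\exp\big((|g|-\beta)_+^2/4\big)\le1+\sqrt2\,e^{-\beta^2/2}.$$

So for a fixed unit vector $v$, we have $\mathbb Ee^{F(v)^2/4}\le e^{\sqrt2H}\le e^{170n}$.

Take a $1/2$-net of the unit sphere with at most $5^b\le e^{2b}$ points. By Markov's inequality, except with probability $e^{-\ell}$, every net point satisfies

$$F(v)^2\le4(170n+2b+\ell)\le900n.$$

The function $F$ is convex, $F(0)=0$, and the convex hull of the net contains the ball of radius $1/2$. Hence $F(v)\le60\sqrt n\,\|v\|$ on that ball. ∎

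**Proof of the theorem.** Apply the lemmas at each $x_p$. Our choice of $M$ gives $M\sqrt{1+M}\le\sqrt2\,\eta^3\kappa^{3/2}/400$, and $P\kappa^{3/2}=K^{3/2}$. So Lemma 2 gives

$$\mathbb E\sum_p\zeta_p^2\le\eta^3/32.$$

By Markov's inequality and a union bound, with probability at least $1-\eta$ we have $\sum_p\zeta_p^2\le\eta^2/16$ and the conclusions of Lemma 3 at every patch. This step does not need the codebooks to be independent. Work on this event, and set

$$\varepsilon_0=\frac{\eta\,\sigma_1M}{480\sqrt{n(1+2M+\ell)}}\le\frac{\sigma_1}2\le\frac{\sigma\sqrt b}{8}.$$

Let $\|x'-x\|\le\varepsilon_0$. By Lemma 3(b), $q_p^\circ$ is admissible at both $x_p$ and $x'_p$. Put $D_p=\|a(x'_p)-a(x_p)\|$. By minimality,

$$\|\sqrt{q_{x_p}}-a(x_p)\|\le\zeta_p,\qquad\|\sqrt{q_{x'_p}}-a(x'_p)\|\le\zeta_p+D_p.\tag{2}$$

Hence $\|\sqrt{q_{x'_p}}-\sqrt{q_{x_p}}\|\le2\zeta_p+2D_p$. By Lemma 3(a) and (c),

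$$D_p\le\frac{2\|w(x'_p)-w(x_p)\|}{\|w(x_p)\|}\le\frac{120\sqrt{n(1+2M+\ell)}}{\sigma_1M}\,\|x'_p-x_p\|.$$

Thus $\sum_pD_p^2\le\eta^2/16$, and (F1) gives $\mathrm{TV}(Q_x,Q_{x'})\le\eta$.

To estimate $\varepsilon_0$, let $m=\min\{b,1+\kappa\}$. With constants depending only on $\eta$,

$$n\lesssim b\Big(1+\frac{\log P}m\Big),\qquad 1+2M+\ell\lesssim m\Big(1+\frac{\log P}m\Big),\qquad \frac M{\sqrt m}\gtrsim\min\{b^{1/2},\kappa^{1/2},\kappa^{3/2}\}.$$

Substituting $\sigma_1=\sigma\sqrt b/(4\sqrt n)$ gives $\varepsilon_0\ge c_\eta R/\Lambda$. This proves part 1.

For part 2, let $\widetilde Q_x$ be the product law whose $p$-th factor puts mass $a_i(x_p)^2$ on $z_i$. These masses depend only on the scores, which are independent of the $g_i$. With independent codebooks, it follows that $\mathbb E\widetilde Q_x=\mathcal N(x,\sigma_1^2I)$. On the event above, (2) and (F1) give $\mathrm{TV}(Q_x,\widetilde Q_x)\le\eta/4$. That event fails with probability at most $\eta$, and part 2 follows. ∎

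### A.3 Proof of Theorem 2

Put $\alpha=\eta^2/18$ and $\lambda_\eta=60/\alpha^4$. Rescale so that $X$ has identity covariance, which makes $\sigma=\alpha^4/60$. Write $\mathrm{ov}=1-\mathrm{TV}$ for the overlap of two laws. We will construct a random $X'$, coupled with $X$, such that

$$\mathbb E\,\mathrm{ov}(Q_X,Q_{X'})\le9\alpha,\qquad\mathbb E\|X'-X\|^2\le C'_\eta\min\{1,\kappa/b,\kappa^3/b\}.\tag{3}$$

The minimum equals $R^2/\sigma^2$, so two applications of Markov's inequality then prove the theorem.

Partition $\mathbb R^b$ into cubes of side $\sigma$, called *cells*, and replace each output patch by its cell. This can only increase overlaps, so it suffices to prove (3) for the laws on cells.

Fix one patch. Let $U=X_p$, with law $\gamma$. Write $q_u(z)$ for the mass of cell $z$, and put $A_z=\{u:q_u(z)>0\}$. Call $z$ *rare* if $\gamma(A_z)\le\alpha^{2b}$.

**Lemma 4.** *There is a finite set $\mathcal Z$ of rare cells with $\mathbb E\,q_U(\mathcal Z)\ge1-\alpha$.*

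*Proof.* Multiplying volume by maximal density shows that any ball of radius $r\sqrt b$ has $\gamma$-measure at most $(\sqrt e\,r)^b$. Under (a), $A_z$ lies in a ball of radius $2\sigma\sqrt b$, so every cell is rare.

Under (b), at most $K\alpha^{-2b}$ cells are not rare, because $\sum_z\gamma(A_z)\le K$. The output is farther than $2\sigma\sqrt{b/\alpha}$ from $U$ with probability at most $\alpha/4$. The probability that $U$ lies within $3\sigma\sqrt{b/\alpha}$ of the center of a non-rare cell is at most

$$K\alpha^{-2b}\big(3\sigma\sqrt{e/\alpha}\big)^b\le\big(3e^{3/2}\sigma\alpha^{-5/2}\big)^b\le\alpha/4.$$

In both cases the rare cells have expected mass at least $1-\alpha/2$, and a finite subset suffices. ∎

Let $S(u)=\{z\in\mathcal Z:q_u(z)>0\}$. For $t\in(0,1]$, realize $U$ and a correlated copy $V$ as

$$U=x^0_p+\sqrt{1-t^2}\,Y+tG,\qquad V=x^0_p+\sqrt{1-t^2}\,Y+tG',$$

where $Y,G,G'$ are independent standard Gaussian vectors. The correlation is $r=1-t^2$.

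Suppose $t^2=1/b$, and let $\phi,\psi\ge0$ vanish outside $A_z$ for some rare $z$. By (F2) and Hölder's inequality,

$$\mathbb E\,\phi(U)\psi(V)\le\gamma(A_z)^{\frac{1-r}{1+r}}\|\phi\|_{L^2(\gamma)}\|\psi\|_{L^2(\gamma)}\le\alpha\,\|\phi\|_{L^2(\gamma)}\|\psi\|_{L^2(\gamma)}.\tag{4}$$

So moving from $U$ to $V$ changes the outputs, but this move is usually too long. We shorten it by erasing only the information that $U$ shares with a noisy description of its outputs.

**Lemma 5.** *Let $W$ be a discrete variable generated from $U$ with fresh randomness. There is $U'$ such that $(Y,W,U')$ has the law of $(Y,W,V)$ and*

$$\mathbb E\|U'-U\|^2\le2t^2I(U;W\mid Y).$$

*Proof.* Given $(Y,W)$, use (F3) to couple the conditional law of $U$ with the Gaussian law of $U$ given $Y$ alone. The latter is the law of $V$ given $(Y,W)$. The divergence in (F3) averages to $I(U;W\mid Y)$. ∎

**Lemma 6 (few outputs).** *For a real $s\ge1$, let $\mathcal E=\{|S(U)|\le s\}$. There is $U'$ with*

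$$\mathbb E\|U'-U\|^2\le\frac{2s\log(4/\alpha)}b,\qquad\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{ov}(q_U,q_{U'})\big]\le4\alpha.$$

*Proof.* Take $t^2=1/b$. For $z\in\mathcal Z$, let $j_z(U)=\lceil s\,q_U(z)\rceil\mathbf 1_{\mathcal E}$. At most $s$ of these integers are positive, and their sum is at most $2s$.

Draw independent variables $T_z$ with $\Pr(T_z=0)=1-\alpha$ and $\Pr(T_z=j)=\alpha2^{-j}$ for $j\ge1$. Set $W_z=j_z(U)$ if $j_z(U)>0$, and $W_z=T_z$ otherwise. Then

$$I(U;W\mid Y)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(W\mid U)\,\|\,\mathrm{Law}(T)\big)=\mathbb E\sum_{z:\,j_z>0}\log\frac{2^{j_z}}\alpha\le s\log\frac4\alpha.$$

Lemma 5 gives $U'$ with the stated cost.

On $\mathcal E$, we have $q_U(z)\le W_z/s$ for all $z\in\mathcal Z$. Since $(W,U')$ has the law of $(W,V)$,

$$\begin{aligned}
\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{ov}(q_U,q_{U'})\big]
&\le\mathbb E\,q_V(\mathcal Z^c)+\sum_{z\in\mathcal Z}\mathbb E\min\{W_z/s,\ q_V(z)\}\\
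&\le\alpha+\sum_{z\in\mathcal Z}\mathbb E\big[\mathbf 1_{T_z>0}\,q_V(z)\big]+\sum_{z\in\mathcal Z}\mathbb E\sqrt{\frac{j_z(U)}s\,q_V(z)}.
\end{aligned}$$

The first sum in the last line is at most $\alpha$, by independence. The second is at most $\sqrt2\,\alpha$, by (4) and Cauchy–Schwarz. ∎

**Lemma 7 (many outputs).** *Let $\bar s=\mathbb E|S(U)|$, let $n\ge1$ be an integer, and let $0<J\le\bar s/(4n)$. There is $U'$ with*

$$\mathbb E\|U'-U\|^2\le\frac{11J}{bn^2},\qquad\mathbb E|S(U')\setminus S(U)|\ge J.$$

*Proof.* Let $\varphi=\arccos(1-1/b)\le2/\sqrt b$, and take $t^2=1-\cos(\varphi/n)\le2/(bn^2)$. For independent standard Gaussian vectors $G_1,G_2$, define

$$U_j=x_p^0+\cos(j\varphi/n)\,G_1+\sin(j\varphi/n)\,G_2,\qquad 0\le j\le n.$$

Consecutive terms have the law of $(U,V)$. The endpoints have correlation $1-1/b$. So for $z\in\mathcal Z$, inequality (4) and a union bound give

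$$\gamma(A_z)/2\le\Pr(U_0\in A_z,\ U_n\notin A_z)\le n\Pr(U\in A_z,\ V\notin A_z).$$

Write $B_z=\mathbf 1\{U\in A_z\}$. The last probability equals $\mathbb E\,\mathrm{Var}(B_z\mid Y)$. Hence

$$D:=\sum_{z\in\mathcal Z}\mathbb E\,\mathrm{Var}(B_z\mid Y)\ge\frac{\bar s}{2n}\ge2J.$$

Obtain $W$ by flipping each bit $B_z$ independently with probability $1/4$. Since the flips are independent, $I(U;W\mid Y)\le\sum_zI(B_z;W_z\mid Y)$. Let $\pi_z=\Pr(W_z=1\mid Y)\in[1/4,3/4]$. Bounding KL divergence by $\chi^2$ divergence gives

$$I(U;W\mid Y)\le\sum_z\mathbb E\,\frac{\mathrm{Var}(B_z\mid Y)}{4\pi_z(1-\pi_z)}\le\frac43D.$$

Lemma 5 yields $U''$ with $\mathbb E\|U''-U\|^2\le\frac83t^2D$. Given $Y$, it has the law of $U$ and is independent of $W$. Therefore

$$\mathbb E|S(U)\setminus S(U'')|\ge\sum_z\mathbb E\big[W_z\big(B_z-\mathbf 1\{U''\in A_z\}\big)\big]=\sum_z\mathbb E\,\mathrm{Cov}(W_z,B_z\mid Y)=\frac D2.$$

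Since $\mathbb E|S(U'')|=\mathbb E|S(U)|$, the same bound holds for $\mathbb E|S(U'')\setminus S(U)|$.

Using an independent coin, let $U'=U''$ with probability $2J/D$, and $U'=U$ otherwise. The expected number of new cells is at least $J$. The cost is at most $\frac{16}3t^2J\le11J/(bn^2)$. ∎

**Proof of (3).** Put $L=\log(1/\alpha)$ and $P_0=(16L)^3$. The overlap of two product laws is at most the overlap of any one pair of factors.

*Case 1: $\kappa\ge b$.* Replace the first patch by $V$, with $t^2=1/b$. The mean squared cost is $2$. By Lemma 4 and (4), the expected overlap is at most

$$\alpha+\sum_{z\in\mathcal Z}\mathbb E\sqrt{q_U(z)q_V(z)}\le2\alpha.$$

*Case 2: $\kappa<b$ and $P<P_0$.* Apply Lemma 6 to the first patch with $s=K$, so that $\mathcal E$ is certain. The cost satisfies (3), since $K\le P_0^2\min\{\kappa,\kappa^3\}$.

In the remaining cases, $\kappa<b$ and $P\ge P_0$. Let $s=\max\{1,\kappa\}$, and call a patch *rich* if its $\bar s$ is at least $s/2$.

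*Case 3: at least $P/2$ patches are rich.* Apply Lemma 7 independently to all rich patches, with

$$J=\frac{2LK}P,\qquad n=\Big\lfloor\frac{sP}{16LK}\Big\rfloor.$$

Here $n\ge1$, because $sP/K\ge P^{1/3}\ge16L$. Also $J\le s/(8n)\le\bar s/(4n)$.

Each new cell has mass at least $1/K$ at the perturbed patch and mass zero at the original one. Since the patches are independent,

$$\mathbb E\,\mathrm{ov}(Q_X,Q_{X'})\le\mathbb E\,Q_{X'}(\mathrm{supp}\,Q_X)\le(1-J/K)^{P/2}\le\alpha.$$

Using $n\ge sP/(32LK)$, the total mean squared cost is at most

$$\frac{11PJ}{bn^2}\le22\cdot32^2L^3\,\frac{\kappa^3}{bs^2}=22\cdot32^2L^3\,\frac{\min\{\kappa,\kappa^3\}}b.$$

*Case 4: more than $P/2$ patches are not rich.* Lemma 4 gives $\bar s\ge1-\alpha>1/2$ for every patch, so here $s=\kappa>1$. By Markov's inequality, each non-rich patch satisfies the event $\mathcal E$ of Lemma 6 with probability at least $1/2$.

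Draw the couplings of Lemma 6 independently for these patches. Scan them in order, and perturb only the first one for which $\mathcal E$ holds. The scan finds no such patch with probability at most $2^{-P/2}\le\alpha$. It reaches the $j$-th patch with probability at most $2^{1-j}$, independently of that patch's variables. Summing over $j$, the expected overlap is at most $\alpha+8\alpha$, and the mean squared cost is at most $4\kappa\log(4/\alpha)/b$.

This proves (3) in all cases. ∎

### A.4 Proof of Theorem 3

**Sufficiency.** Let the $k$-th purifier round each coordinate to the midpoint of its half-open interval in the grid $\sigma(\mathbb Z+k/K)$. The distortion is at most $\sigma$. A coordinate that moves by less than $\sigma/K$ changes its rounding for at most one $k$. Using the same indices at $x$ and $x'$, the outputs differ with probability at most $d/K\le\eta$.

**Necessity.** Let the distortion be $\sigma>0$. As in Appendix A.3, replace outputs by cells of side $\sigma$, which does not increase total variation. Let $S_p(u)$ be the set of all cells hit at input $u$ in patch $p$. Put $\varepsilon'=\varepsilon/\sqrt P$ and

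$$j_p=\max_{\|u-u'\|\le\varepsilon'}|S_p(u')\setminus S_p(u)|.$$

Choosing a maximizing pair in every patch gives two images at distance at most $\varepsilon$. Their overlap is at most $\prod_p(1-j_p/K)$ and at least $1-\eta$. Hence

$$\sum_pj_p\le K\log\frac1{1-\eta}\le\frac43\eta K.$$

Fix a patch with $J:=2j_p\le3\eta K/P$. For its inputs at distance at most $\varepsilon'$,

$$|S(u)\,\triangle\,S(u')|\le J,\qquad\mathrm{TV}(q_u,q_{u'})\le1/4.$$

We have $J\ge1$. Otherwise $S$ would be constant on $\mathbb R^b$, contradicting finite distortion.

Let $y_z(u)$ and $\mu_z(u)$ be the averages of $\mathbf 1\{z\in S(u')\}$ and $q_{u'}(z)$ over the ball $\|u'-u\|\le\varepsilon'$. Both are continuous in $u$, and

$$\|y(u)-\mathbf 1_{S(u)}\|_1\le J,\qquad\sum_{z\in S(u)}\mu_z(u)\ge\frac34.\tag{5}$$

Let $\mu^*(u)\le1/(3J)$ be the $3J$-th largest entry of $\mu(u)$. Define continuous maps $\Phi$ and $\Psi$ by

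$$\Phi_z=\min\{1,(3y_z-1)_+\},\qquad\Psi_z=(\mu_z-\mu^*)_+.$$

By (5), at most $3J$ coordinates of $\Phi$ lie strictly between $0$ and $1$. Fewer than $3J$ coordinates of $\Psi$ are nonzero. On a cube $[0,D]^b$, only finitely many cells occur. So $(\Phi,\Psi)$ maps this cube into the $6J$-dimensional skeleton of a finite-dimensional unit cube.

This map never vanishes. If $\Phi(u)=0$, then every $y_z(u)\le1/3$, and (5) gives $|S(u)|\le3J/2$. By (5) again, some $\mu_z(u)$ is at least $1/(2J)>\mu^*(u)$, so $\Psi(u)\ne0$.

A nonzero coordinate indexed by $z$ forces $u$ to lie within $2\sigma\sqrt b+\varepsilon'$ of the center of $z$. Every fibre therefore has diameter at most $4\sigma\sqrt b+2\varepsilon'$. Taking $D$ larger than this, (F4) gives

$$b\le6J\le18\eta K/P,$$

that is, $K\ge d/(18\eta)$. ∎
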